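# The Onset of Linear Mode Connectivity in Two-layer ReLU Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of a network trained from one initialization with different data orders are often separated by a loss barrier. The barrier disappears if the copies share a short initial stretch of training. This *onset of linear mode connectivity* is well documented, but existing theory does not show that it occurs or locate it. We do both for two-layer ReLU convolutional networks with max pooling, trained by SGD on data with label-flipping noise. We give a necessary and sufficient condition for the barrier to vanish. Below a threshold on the initialization scale, we compute the barrier exactly: it decreases linearly in the fork time and reaches zero after one epoch, a vanishing fraction of training. Exchanging two examples in the first epoch produces the same barrier as reshuffling all the remaining data. The proofs build on the activation-pattern and automatic-balance arguments developed for benign overfitting.

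## 1 Introduction

Frankle et al. (2020) proposed the following experiment. Train a network for $t_0$ steps, copy it, finish training the copies with independent data orders, and evaluate the networks on the segment between the two solutions. For standard vision models, the segment crosses a barrier when $t_0=0$, but not once $t_0$ is a small fraction of the training time. They linked this transition to the success of lottery-ticket pruning. It also determines when trained weights can be averaged.

Later experiments found that the learning rate and warm-up can restore connectivity (Altıntaş et al., 2023), and that minute early perturbations can destroy it (Kwok et al., 2025). Altıntaş et al. ask for a theory of the phenomenon. Such a theory must show that early SGD noise has a permanent effect, and also that the much larger amount of later noise does not. We address the question:

> *When does the data order stop deciding which linearly connected region SGD reaches, and why?*

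Our starting point is the analysis of benign overfitting by Kou et al. (2023a). There, a ReLU filter activated by a noise patch of its own class stays activated, because the updates of different examples stay balanced. With max pooling, we show that this mechanism makes the first visit to an example irreversible. A filter selects one patch on that visit and keeps it forever.

### 1.1 Problem Setup

**Definition 1.1 (Data).** Fix $\mu\in\mathbb R^d$. Draw $\hat y$ uniformly from $\{\pm1\}$, and flip it with probability $p$ to obtain the label $y$. The input $x$ has two pooling windows $x^{(1)},x^{(2)}$, each containing $P$ patches in $\mathbb R^d$. In one window every patch equals $\hat y\mu$. The other contains independent patches $\xi_1,\dots,\xi_P\sim N(0,I/d)$.

For $P=1$, this is the distribution of Kou et al. (2023a) up to scaling. We draw $n$ independent examples and run SGD, visiting each example once per epoch.

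**Definition 1.2 (Forks).** Two runs share the data, the initialization, the learning rates and their first $t_0$ steps. Put $\alpha=\min\{t_0/n,1\}$.

- In a *reshuffled fork*, the runs visit the remaining examples of the first epoch in independent uniformly random orders.
- In a *swap fork*, their first-epoch orders differ only by exchanging positions $t_0+1$ and $t_1>t_0+1$, with at least $\sqrt n$ positions strictly between them.

The first-epoch orders are independent of the data and the initialization. The orders in later epochs are arbitrary.

Let $W,\widetilde W$ be the final weights and $W(s)=(1-s)W+s\widetilde W$. For the training loss $L_S(W)=n^{-1}\sum_i\ell(y_if(W,x_i))$, the *loss barrier* is
$$\mathcal B_\ell=\max_{s\in[0,1]}L_S(W(s))-\tfrac12\big(L_S(W)+L_S(\widetilde W)\big).$$
The *error barrier* $\mathcal B_{01}$ is defined in the same way from the training error.

### 1.2 Main Contributions

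Let $\kappa$ be the parameter in (4.1). Up to constants, it is the squared ratio of a filter's initial norm to its displacement in the first epoch.

**Theorem 1.3 (Informal).** In high dimension, the following hold for a reshuffled fork.

1. If $\alpha=1$ or $\kappa\gg\log P$, the barrier vanishes.
2. If $\alpha$ stays below $1$ and $\kappa=O(\log P)$, it does not vanish.
3. If $\kappa\ll\log P$, the loss barrier is $1-\alpha$ times an explicit constant. For an explicit range of training times, both networks interpolate and the error barrier is $(1-\alpha)p$. A swap fork has the same barriers.

The theorem has three consequences.

- **Stability comes before fitting.** After one epoch the loss has changed by only $o(1)$, yet no later choice of orders can create a barrier.
- **Warm-up removes the instability.** Only the first-epoch learning rate enters $\kappa$.
- **Averaging weights can undo memorization.** In the range of part 3, the midpoint misclassifies almost all flipped examples first seen after the fork. The average of the two outputs still fits them.

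## 2 Related Work

**Stability to SGD noise.** Nagarajan and Kolter (2019) observed linear connectivity between runs with a common initialization, and Frankle et al. (2020) identified its onset. Fort et al. (2020) related the onset to an early chaotic phase. Lanzillotta and Hofmann (2026) give recent measurements for forked runs. Pérez-Corral et al. (2026) report that activation patterns stabilize before the weights do, and Ramé et al. (2024) observe that weight averaging memorizes corrupted labels less than ensembling. These findings are empirical.

**Theory of linear connectivity.** Much of the theory concerns independently initialized networks aligned by a permutation of neurons (Entezari et al., 2022; Ferbach et al., 2024; Zhan et al., 2025). We study the unaligned segment between forked runs. Zhou et al. (2023) derive connectivity of features from conditions on the two final networks, which they test experimentally. Zhao et al. (2026) separate online SGD from gradient flow in a two-unit ReLU model, in connection with loss of plasticity.

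**Dynamics on signal-noise data.** Cao et al. (2022) track the coefficients of a filter along the signal and the noise patches. Bounds on ratios of loss derivatives appear in Chatterji and Long (2021) and Frei et al. (2022). Kou et al. (2023a) obtain them without smoothness and deduce that activations persist. Kou et al. (2023b) use related arguments over unbounded time. These works study a single full-batch trajectory.

## 3 Preliminaries

**Notation.** Limits are taken as $n\to\infty$. For random quantities, $o(1)$ means convergence to zero in probability. Constants $c,C$, and those in $O(\cdot)$, may depend on the fixed parameters of Condition 4.1. We write $v_i=y_i\hat y_i$, so $v_i=-1$ marks a flipped label, and set $p_+=1-p$ and $p_-=p$.

**Two-layer CNNs.** With $\sigma(z)=\max\{z,0\}$, the network is
$$f(W,x)=\frac1m\sum_{j\in\{\pm1\}}\sum_{r=1}^m j\sum_{k=1}^2\max_{b\in[P]}\sigma\big(\langle w_{j,r},x^{(k)}_b\rangle\big).$$

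**Loss.** Let $\varphi=-\ell'$. We use either the logistic loss, with $\varphi(z)=1/(1+e^z)$, or the smoothed hinge loss, with $\varphi(z)=\min\{1,(1-z)_+\}$ and $\ell(1)=0$. In both cases $\varphi$ is nonincreasing, $1$-Lipschitz and $[0,1]$-valued, and $\varphi(0)\ge1/2$.

**Training algorithm.** The initial filters $w_{j,r}^{(0)}\sim N(0,\sigma_0^2I)$ are independent. Epoch $e$ uses batch size one and learning rate $m\eta_e$. If step $t$ lies in epoch $e$ and visits example $i=i_t$, put $a_t=\eta_e\varphi(y_if(W^{(t-1)},x_i))$. The update is
$$w_{j,r}\leftarrow w_{j,r}+a_t\,jy_i\Big[\sigma'(\langle w_{j,r},\hat y_i\mu\rangle)\,\hat y_i\mu+\sigma'(\langle w_{j,r},\xi_{i,b^*}\rangle)\,\xi_{i,b^*}\Big].\tag{3.1}$$
Here $b^*$ maximizes $\langle w_{j,r},\xi_{i,b}\rangle$, ties are broken arbitrarily, and $\sigma'(0)=1$.

## 4 Main Results

**Condition 4.1.** The numbers $p\in(0,1/5]$ and $\lambda>0$ are fixed, and:

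1. The dimension satisfies $d/(n^2\log n)\to\infty$.
2. The signal satisfies $n\|\mu\|^2=2\lambda$.
3. Both $m$ and $P$ are bounded by a fixed polynomial in $n$, and $P\ge3\log(mn)$.
4. The rates are positive, $\eta:=\sup_e\eta_e\to0$, and $\eta_{e+1}\le2\eta_e$.
5. The initialization satisfies $\sigma_0>0$ and $\sigma_0\sqrt{\log n}=o(\eta_1)$.

Item 4 permits constant, decaying and linear warm-up schedules. Define
$$\kappa=\frac{\sigma_0^2d}{\eta_1^2n},\qquad\Lambda=\frac{\log P}{1+\kappa}.\tag{4.1}$$
The condition allows every $\kappa\in(0,n]$, so both $\Lambda\to0$ and $\Lambda\to\infty$ occur.

The limiting dynamics involve a signal coefficient $\gamma$ and memorization coefficients $\rho_+,\rho_-$ for clean and flipped examples:
$$\dot\rho_\pm=\varphi(z_\pm),\qquad z_\pm=\rho_\pm\pm\gamma,\qquad\gamma=\lambda\big((1-p)\rho_+-p\rho_-\big),\qquad\rho_\pm(0)=0.\tag{4.2}$$
Put $\tau_e=\eta_1+\dots+\eta_e$. We stop both runs after $E$ epochs, where $\tau_E\to\tau\in(0,\infty)$. For the smoothed hinge loss, $\tau=\infty$ is also allowed. In the two theorems, $\rho_\pm$, $z_\pm$ and $\gamma$ are evaluated at $\tau$.

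**Theorem 4.2.** Under Condition 4.1, a reshuffled fork has the following properties.

1. In both runs, $y_if(\cdot,x_i)=z_{v_i}+o(1)$ uniformly in $i$. The test error of $W(s)$ is $p+o(1)$ uniformly in $s$.
2. We have $\mathcal B_\ell=o(1)$ **if and only if** $\min\{1-\alpha,\Lambda\}\to0$. In that case $\mathcal B_{01}=o(1)$ too, provided $z_->0$.
3. If $\Lambda\to\infty$, then
$$\mathcal B_\ell=(1-\alpha)\sum_{v=\pm}p_v\big[\ell(z_v-\rho_v/2)-\ell(z_v)\big]+o(1).$$
If also $\gamma<\rho_-<2\gamma$, both networks have zero training error with probability tending to one, and
$$\mathcal B_{01}=(1-\alpha)p+o(1).$$

**Theorem 4.3.** Under Condition 4.1, parts 1 and 3 of Theorem 4.2 also hold for a swap fork.

These barriers occur between well-trained networks.

**Proposition 4.4.** Let $u_+=(1+2\lambda p)/(1+\lambda)$ and $u_-=(1+2\lambda(1-p))/(1+\lambda)$.

1. For the smoothed hinge loss, $z_\pm\le1$ at all times, $z_\pm(\infty)=1$ and $\rho_\pm(\infty)=u_\pm$. At $\tau=\infty$, the limiting endpoint loss is therefore zero, and the limiting loss barrier in part 3 is $(1-\alpha)(p_+u_+^2+p_-u_-^2)/8$.
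2. For the logistic loss, $z_-$ reaches every level $M>0$. When it first does so, $\gamma<\rho_-<2\gamma$ holds provided
$$M<\frac{1-p}{2p+1/\lambda}\,\log\frac{1-p}{p+1/\lambda}.$$

**Remark 4.5.** Take the logistic loss with $p=0.05$, $\lambda=20$, $M=14$ and $\kappa=1$. Both runs then have training loss below $10^{-6}$ and asymptotically Bayes-optimal test error. Their data orders may differ by a single swap at the start of training. Even so, their midpoint misclassifies $5\%$ of the training set in the limit.

**Comparison with prior works.** The closest guarantee for trained networks that we know is that of Ferbach et al. (2024). It gives connectivity after permutation for wide two-layer networks with bounded activations, when the step size is small enough for the given problem and width. It has no unstable phase and no dependence on a fork time. Sending the step size to zero first corresponds to $\kappa\to\infty$ here. Theorem 4.2 covers both phases and shows that a vanishing step size alone does not give stability. To our knowledge, it is the first proof of the onset for a nonlinear network trained from random initialization.

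Compared with Kou et al. (2023a), the proof also handles stochastic updates, unbounded training time and a constant value of $n\|\mu\|^2$. Their condition requires this quantity to be logarithmically small.

## 5 Overview of Proof Techniques

Let $\pi_{j,r,i}$ be the patch $b^*$ selected by filter $(j,r)$ on the first visit to example $i$. Define $\tilde\pi_{j,r,i}$ likewise for the second run, and put
$$\Delta_i=\frac1m\sum_r\mathbf 1\{\pi_{y_i,r,i}\ne\tilde\pi_{y_i,r,i}\},\qquad\bar\Delta=\frac1n\sum_i\Delta_i.$$
We first show that these first-epoch quantities determine the barrier at all later times, and then estimate them. Below, $\mathcal E$ is the event of probability $1-o(1)$ from Lemma A.1. Complete proofs are in the appendices.

### 5.1 Key Technique 1: Automatic Balance Locks the Selected Patches

A selected patch gains on its competitors whenever its example is visited. Other examples erode this lead through small inner products. The lead survives if every example accumulates a comparable total update.

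The balance argument of Kou et al. (2023a) rests on the fact that an example that is ahead receives a smaller update. We express this as a comparison principle, of the kind used for cooperative dynamical systems. Its error does not accumulate over epochs.

**Lemma 5.1.** Let $K$ be a square matrix with nonpositive off-diagonal entries and $0\le\eta K_{aa}\le1$. Suppose $Ku=\mathbf1$ for some $u\ge0$. Let
$$c_e=c_{e-1}+\eta_e\varphi(Kc_{e-1}+q_e),\qquad c'_e=c'_{e-1}+\eta_e\varphi(Kc'_{e-1}+q'_e),\qquad c_0=c'_0.$$
If $\|q_e-q'_e\|_\infty\le\Gamma$ for all $e\le k$, then $|c_k-c'_k|\le\Gamma u$ entrywise.

We apply the lemma within the clean and flipped groups, and then between them. This gives the margins along the whole segment.

**Proposition 5.2.** There is a deterministic $\zeta\to0$ such that, on $\mathcal E$, for every number of epochs $E\ge1$, every $i$ and every $s\in[0,1]$,
$$y_if(W(s),x_i)=z_{v_i}(\tau_E)-\min\{s,1-s\}\,\rho_{v_i}(\tau_E)\,\Delta_i+O\big(\zeta(1+\rho_-(\tau_E))\big).$$

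When two copies of a filter memorize different patches, their midpoint responds to each patch at half strength. Max pooling keeps only one of the halves.

### 5.2 Key Technique 2: First Visits Are Fresh in Both Runs

Fix a filter and an example $i$. Look at the filter in each run just before *that run* first visits $i$. The two times may differ, but neither vector depends on example $i$. Given the angle $\theta$ between the vectors, the selections therefore disagree with probability
$$D(\theta)=\mathbb P(\arg\max Z\ne\arg\max Z'),\tag{5.1}$$
where $Z,Z'$ are jointly Gaussian standard vectors in $\mathbb R^P$ with cross-covariance $(\cos\theta)I$.

**Lemma 5.3.** For $P\ge3$ and $\theta\in[0,\pi]$,
$$1-D(\theta)\le P^{-\theta^2/10},\qquad\tfrac1{25}\min\{1,\theta\sqrt{\log P}\}\le D(\theta)\le3\theta\sqrt{\log P}.$$

This is a form of the known chaos of Gaussian maxima (Chatterjee, 2014). Its lower bound uses the rotation argument of Kindler and O'Donnell (2012). The next lemma controls the angle.

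**Lemma 5.4.** Take the same filter in the two runs, at any two times in $[t_0,n]$. Let $S,\widetilde S$ be the sets of noise patches it has selected by those times, and let $\theta$ be the angle between the two vectors. On $\mathcal E$,
$$c\Lambda\,|S\triangle\widetilde S|/n\le\theta^2\log P\le C(1-\alpha)\Lambda.$$

### 5.3 Key Technique 3: Square-root Growth of Disagreements

After reshuffling, $|S\triangle\widetilde S|$ is typically of order $n-t_0$. After a swap, it starts at two. However, $N$ disagreements produce another with probability at least of order $\min\{1,\sqrt{N\Lambda/n}\}$. The square root makes this growth fast enough that the runs separate within $o(n)$ steps.

**Proposition 5.5.** Put $H=(1-\alpha)\min\{1,\sqrt{(1-\alpha)\Lambda}\}$. For a reshuffled fork,
$$cH-o(1)\le\mathbb E\bar\Delta\le CH+o(1).$$
If $\Lambda\to\infty$, then $\mathbb E\bar\Delta=1-\alpha-o(1)$ for both kinds of fork.

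## 6 Conclusion and Future Work

For two-layer ReLU CNNs with max pooling, we have determined when forked SGD runs are linearly connected. The first epoch chooses the memorized patches in a way that is sensitive to the data order, and automatic balance preserves these choices afterward.

The analysis assumes a fixed second layer, batch size one and nearly orthogonal noise. The barrier in this model lies on the training set, whereas experiments on deep networks also show a test barrier. Explaining that barrier, and finding the exact training barrier when $\Lambda$ is of constant order, remain open.

## References

- Altıntaş, Bachmann, Noci, Hofmann (2023). Disentangling linear mode connectivity. arXiv:2312.09832.
- Cao, Chen, Belkin, Gu (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- Chatterjee (2014). *Superconcentration and Related Topics*. Springer.
- Chatterji, Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR.
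- Entezari, Sedghi, Saukh, Neyshabur (2022). The role of permutation invariance in linear mode connectivity of neural networks. ICLR.
- Ferbach, Goujaud, Gidel, Dieuleveut (2024). Proving linear mode connectivity of neural networks via optimal transport. AISTATS.
- Fort et al. (2020). Deep learning versus kernel learning. NeurIPS.
- Frankle, Dziugaite, Roy, Carbin (2020). Linear mode connectivity and the lottery ticket hypothesis. ICML.
- Frei, Chatterji, Bartlett (2022). Benign overfitting without linearity. COLT.
- Kindler, O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. CCC.
- Kou, Chen, Chen, Gu (2023a). Benign overfitting in two-layer ReLU convolutional neural networks. ICML.
- Kou, Chen, Gu (2023b). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. NeurIPS.
- Kwok, Altıntaş, Raffel, Rolnick (2025). The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. ICML.
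- Lanzillotta, Hofmann (2026). Flat oceans: Vast convex invariance at the end of training. arXiv:2611.35280.
- Nagarajan, Kolter (2019). Uniform convergence may be unable to explain generalization in deep learning. NeurIPS.
- Nelson (1973). The free Markoff field. J. Funct. Anal.
- Pérez-Corral et al. (2026). Regime change hypothesis: Foundations for decoupled dynamics in neural network training. arXiv:2602.08333.
- Ramé et al. (2024). WARM: On the benefits of weight averaged reward models. ICML.
- Slepian (1962). The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J.
- Zhan, Li, Wu (2025). Analyzing the role of permutation invariance in linear mode connectivity. AISTATS.
- Zhao et al. (2026). Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475.
- Zhou, Yang, Yang, Yan, Hu (2023). Going beyond linear mode connectivity: The layerwise linear feature connectivity. NeurIPS.

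## A Preliminary Lemmas

Throughout the appendices, Condition 4.1 holds and $n$ is large. Write
$$g_{j,r}(t)=j\langle w^{(t)}_{j,r},\mu\rangle,\qquad h_{j,r,i,b}(t)=\langle w^{(t)}_{j,r},\xi_{i,b}\rangle.$$
Let $\mathcal V$ consist of all $\xi_{i,b}$, all $w^{(0)}_{j,r}/(\sigma_0\sqrt d)$, and $\mu/\|\mu\|$. For a large constant $C$, put
$$\omega=C\sqrt{\log n/d},\qquad\varepsilon=2n\omega=o(1),\qquad\beta=\sigma_0\sqrt d\,\omega=o(\eta_1).$$

**Lemma A.1.** The event $\mathcal E$ that the following hold in both runs has probability $1-o(1)$.

- **(E1)** The Gram matrix of $\mathcal V$ is entrywise within $\omega$ of the identity.
- **(E2)** For all $j,v\in\{\pm1\}$, the number of $i$ with $(\hat y_i,v_i)=(j,v)$ is within $n^{2/3}$ of $np_v/2$.
- **(E3)** Just before the first visit to any example $i$, every filter has $\max_bh_{j,r,i,b}>0$.
- **(E4)** For every filter, $\sum_{t\le n}v_{i_t}\mathbf1\{j\hat y_{i_t}g_{j,r}(t-1)\ge0\}\ge(1-2p)n/2-n^{2/3}$.

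*Proof.* Condition on the first-epoch orders. Bernstein's and Hoeffding's inequalities, with union bounds, give (E1) and (E2).

During the first epoch, a filter equals its initial value plus a combination of $\mu$ and at most $n$ patches. Almost surely the initial value lies in none of these finitely many proper subspaces, so the filter is nonzero. It is also independent of the next example. Hence (E3) fails with probability at most $4mn2^{-P}=o(1)$.

Given the past, the indicator in (E4) equals one with probability at least $1/2$ and is independent of $v_{i_t}$. Each summand thus has conditional mean at least $(1-2p)/2$. Azuma's inequality bounds the failure probability by $4m\exp(-cn^{1/3})$. ∎

The next lemma is the counterpart of the time-invariant coefficient ratio of Kou et al. (2023a).

**Lemma A.2.** At every positive time, the solution of (4.2) satisfies
$$z_+\ge z_-,\qquad0<\rho_+\le\rho_-,\qquad\frac{\lambda(1-2p)}{1+2\lambda(1-p)}\,\rho_-\le\gamma\le\lambda\rho_+.$$

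*Proof.* Let $\delta=z_+-z_-=\rho_+-\rho_-+2\gamma$. Then
$$\dot\delta=(1+2\lambda(1-p))\varphi(z_+)-(1+2\lambda p)\varphi(z_-),$$
which is nonnegative whenever $\delta\le0$. Hence $\delta\ge0$, and so $\dot\rho_+\le\dot\rho_-$. Positivity of $\rho_+$ follows from $\varphi\ge0$ and $\varphi(0)>0$. Substituting $\rho_+\ge\rho_--2\gamma$ into the definition of $\gamma$ gives its lower bound. The upper bound is immediate. ∎

**Proof of Proposition 4.4.** From (4.2), $z=K\rho$ and $\dot z=K\varphi(z)$, where
$$K=\begin{pmatrix}1+\lambda(1-p)&-\lambda p\\-\lambda(1-p)&1+\lambda p\end{pmatrix},\qquad\det K=1+\lambda,\qquad K\begin{pmatrix}u_+\\u_-\end{pmatrix}=\mathbf1.\tag{A.1}$$

*Part 1.* If $z_v\ge1$, then $\varphi(z_v)=0$ and $\dot z_v\le0$. Thus $z_\pm\le1$ always. By Lemma A.2, the nondecreasing functions $\rho_\pm$ are bounded, so they converge. The limit must satisfy $\varphi(z_\pm)=0$, which gives $z=\mathbf1$ and $\rho=u$. Since $u_\pm\le2$, we have $\ell(1-u_\pm/2)=u_\pm^2/8$.

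*Part 2.* Suppose $z_-<M$ forever. Then $\rho_-$ grows at least linearly, and so does $z_+\ge\gamma$. This makes $\rho_+=\int\varphi(z_+)$ bounded, contradicting Lemma A.2.

At the first time that $z_-=M$, we have $\rho_->\gamma$ and $\dot z_-\ge0$. Therefore
$$e^\delta\ge\frac{\varphi(z_-)}{\varphi(z_+)}\ge\frac{1-p}{p+1/\lambda}.$$
Suppose that $\rho_-\ge2\gamma$ at this time. Then $\gamma\le M$, $\rho_-\le2M$ and
$$\delta\le\rho_+=\frac{\gamma/\lambda+p\rho_-}{1-p}\le\frac{M(2p+1/\lambda)}{1-p}.$$
The two displays contradict the assumed bound on $M$. ∎

**Proof of Lemma 5.3.** Let $q=\cos\theta$. For $q\ge0$, Gaussian hypercontractivity (Nelson, 1973) gives $\mathbb P(Z\in A,Z'\in A)\le\mathbb P(Z\in A)^{2/(1+q)}$ for every Borel set $A$. Summing over the $P$ regions on which the argmax is constant yields
$$1-D(\theta)\le P^{-(1-q)/(1+q)}=P^{-\tan^2(\theta/2)}\le P^{-\theta^2/4}.$$

For $q<0$, we use Slepian's inequality: for a centered Gaussian vector with fixed variances, the probability that all coordinates are nonpositive is nondecreasing in the covariances. Apply it to $(Z_b-Z_1,Z'_b-Z'_1)_{b\ge2}$ and compare with $q=0$. This gives $1-D(\theta)\le1/P\le P^{-\theta^2/10}$.

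Next, put $\theta_0=(\log P)^{-1/2}\le1$. For $\theta\ge\theta_0$, the first bound gives $D(\theta)\ge0.09$. With $Z''$ an independent copy of $Z$, the process $x\mapsto Z\cos x+Z''\sin x$ is stationary. A union bound then gives $D(k\theta)\le kD(\theta)$ for integers $k\ge1$ with $k\theta\le\pi$. For $0<\theta<\theta_0$, take $k=\lceil\theta_0/\theta\rceil\le2\theta_0/\theta$ to get $D(\theta)\ge\theta/(25\theta_0)$.

For the upper bound, we may assume $0<\theta\le1$. Let $A=\mathbb E\max Z\le\sqrt{2\log P}$, and let $G$ be the gap between the two largest entries of $Z$. A Gaussian change of measure in the winning coordinate gives
$$\mathbb P(G>\theta)=\mathbb E\,e^{-\theta\max Z-\theta^2/2}\ge1-\theta A-\theta^2/2.$$
The nonnegative variable $\max Z-Z_{\arg\max Z'}$ has mean $(1-q)A\le\theta^2A/2$. It is at least $G$ when the argmaxes differ. By Markov's inequality,
$$D(\theta)\le\theta A+\theta^2/2+\theta A/2\le3\theta\sqrt{\log P}.\qquad∎$$

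## B Coefficient Analysis

**Proof of Lemma 5.1.** The map $T(c,q)=c+\eta_e\varphi(Kc+q)$ is entrywise nondecreasing in $c$ and nonincreasing in $q$. It also satisfies $T(c+\Gamma u,q-\Gamma\mathbf1)=T(c,q)+\Gamma u$. Thus $c_{e-1}\le c'_{e-1}+\Gamma u$ implies
$$c_e\le T(c'_{e-1}+\Gamma u,\ q'_e-\Gamma\mathbf1)=c'_e+\Gamma u.$$
Induction and symmetry finish the proof. ∎

**Proof of Proposition 5.2.** The argument is deterministic on $\mathcal E$. Consider one run, and put
$$c_i(t)=\sum_{t'\le t:\ i_{t'}=i}a_{t'},\qquad V(t)=\frac1n\sum_ic_i(t),\qquad G_j(t)=\frac{2\lambda}n\sum_{i:\ \hat y_i=j}v_ic_i(t).$$
Let $\zeta=\eta+\varepsilon+n^{-1/3}$.

*Step 1: Direct changes and interference.* By (3.1), a step on example $i$ has two direct effects on filter $(j,r)$:

- it adds $jy_ia_t$ to the selected $h_{j,r,i,b^*}$, if that value is nonnegative;
- it adds $2\lambda v_ia_t/n$ to $g_{j,r}$, if $j\hat y_ig_{j,r}\ge0$.

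By (E1), the remaining change in any $h$ or $g$ is at most $2\omega a_t$ in absolute value. The initial values are at most $\beta$ in absolute value. So each $h$ and $g$ is within
$$R(t):=\beta+\varepsilon V(t)$$
of the sum of its direct changes.

In particular, all margins are $O(\tau_e)$ through epoch $e$. Hence there is a constant $\tau_*>0$ such that
$$0.99\le\frac{a_t}{\eta_e\varphi(0)}\le1.01\quad\text{in every epoch }e\text{ with }\tau_e\le\tau_*.\tag{B.1}$$

Call a time $t\ge n$ *locked* if every $g_{j,r}(t)$ is positive and, for all $i$ and $r$, the function $b\mapsto h_{y_i,r,i,b}(t)$ has a positive maximum attained only at $\pi_{y_i,r,i}$. We prove by induction that every $t\ge n$ is locked.

Fix $t\ge n$, let $e$ be the epoch containing step $t$, and assume that all times in $[n,t)$ are locked. Together with (E3), this gives, for every $t'\le t$,
$$\begin{aligned}
|h_{y_i,r,i,b}(t')-c_i(t')\mathbf1\{b=\pi_{y_i,r,i}\}|&\le R(t'),\\
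h_{-y_i,r,i,b}(t')&\le R(t'),\\
|g_{j,r}(t')-G_j(t')|&\le R(t')+4\lambda\eta_1.
\end{aligned}\tag{B.2}$$
The term $4\lambda\eta_1$ covers the first epoch, in which the sign of $g_{j,r}$ may vary.

The signal window contributes $\frac{v_i}m\sum_r[\sigma(g_{\hat y_i,r})-\sigma(-g_{-\hat y_i,r})]$ to the margin of example $i$. During the first epoch, this contribution and $G_j$ are both $O(\eta)$. At locked times, all the $g_{j,r}$ are positive. For $t'<t$, we conclude that
$$y_if(W^{(t')},x_i)=c_i(t')+v_iG_{\hat y_i}(t')+O(\eta+\varepsilon V(t')).\tag{B.3}$$

*Step 2: Balance.* Let a superscript $[l]$ denote time $ln$. Fix $k$ with $kn\le t$, and put $\Gamma=\zeta(1+V^{[k]})$. The function $V$ is nondecreasing, and $G_j$ moves by at most $2\lambda\eta$ within an epoch. So (B.3) gives, for $l\le k$,
$$c_i^{[l]}=c_i^{[l-1]}+\eta_l\varphi\big(c_i^{[l-1]}+v_iG_{\hat y_i}^{[l-1]}+O(\Gamma)\big).$$
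Apply Lemma 5.1 with $K=u=1$. Any two examples with the same $(\hat y_i,v_i)$ then have coefficients within $O(\Gamma)$ of each other at the end of each epoch $l\le k$. Each of the four groups has at least $pn/4$ members, so $c_i^{[l]}=O(V^{[k]}+\Gamma)$.

Fix $j$, and choose a clean example $i_+$ and a flipped example $i_-$ with true label $j$. By (E2),
$$G_j^{[l]}=\lambda\big((1-p)c_{i_+}^{[l]}-pc_{i_-}^{[l]}\big)+O(\Gamma).$$
Thus $(c_{i_+}^{[l]},c_{i_-}^{[l]})$ follows the recursion of Lemma 5.1 with the matrix (A.1) and $q_l=O(\Gamma)$. By the mean value theorem in each coordinate, $(\rho_+(\tau_l),\rho_-(\tau_l))$ follows the same recursion with $q'_l=O(\eta)$. A second use of the lemma gives $c_i^{[k]}=\rho_{v_i}(\tau_k)+O(\Gamma)$ for every $i$.

Averaging over $i$ gives $V^{[k]}\le\rho_-(\tau_k)+O(\zeta)(1+V^{[k]})$. Hence $1+V^{[k]}\le2(1+\rho_-(\tau_k))$, and
$$|c_i^{[k]}-\rho_{v_i}(\tau_k)|+|G_j^{[k]}-\gamma(\tau_k)|=O\big(\zeta(1+\rho_-(\tau_k))\big).\tag{B.4}$$

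*Step 3: Time $t$ is locked.* By (B.2), it suffices to show that $c_i(t)>2R(t)$ and $g_{j,r}(t)>0$ for all indices.

First suppose $\tau_e>\tau_*$. Then $\tau_{e-1}\ge\tau_*/2$, so $\bar\rho:=\rho_-(\tau_{e-1})$ is bounded below by a positive constant. The quantities $c_i$ and $G_j$ move by $O(\eta)$ in epoch $e$. Lemma A.2, (B.2) and (B.4) with $k=e-1$ therefore show that $c_i(t)$ and $g_{j,r}(t)$ are at least $c\bar\rho$. Meanwhile $R(t)=O(\zeta\bar\rho)$, which settles this case.

Now suppose $\tau_e\le\tau_*$, and put $e'=\max\{e-1,1\}$. The schedule satisfies $\eta_e\le2\tau_{e'}$ and $\tau_e\le3\tau_{e'}$, so $R(t)=o(\tau_{e'})$. By (B.1),
$$c_i(t)\ge0.99\,\varphi(0)\tau_{e'}>2R(t).$$
Each epoch $l\le e'$ changes $g_{j,r}$ directly by at least $\lambda\varphi(0)\eta_l(1-2p-0.02-o(1))$. For $l=1$ this follows from (B.1) and (E4). For $l>1$ it follows from (B.1), (E2) and the induction hypothesis. If $e>1$, the flipped examples in epoch $e$ subtract at most $\lambda\varphi(0)\eta_e(1.01p+o(1))$. Since $p\le1/5$,
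$$g_{j,r}(t)\ge\lambda\varphi(0)\tau_{e'}\big(0.98-4.02p-o(1)\big)>0.$$
All the estimates are uniform in $t$, so the induction is complete.

*Step 4: Interpolation.* Both runs now satisfy (B.2) and (B.4) after every epoch $E$, and preactivations are linear in the weights. Up to errors of size $O(\zeta(1+\rho_-(\tau_E)))$, the network $W(s)$ therefore has
$$g_{j,r}=\gamma(\tau_E),\qquad h_{-y_i,r,i,b}\le0,$$
$$h_{y_i,r,i,b}=\rho_{v_i}(\tau_E)\big[(1-s)\mathbf1\{b=\pi_{y_i,r,i}\}+s\mathbf1\{b=\tilde\pi_{y_i,r,i}\}\big].$$
The maximum of the bracket over $b$ is $1$ if the selections agree, and $1-\min\{s,1-s\}$ otherwise. Averaging over $r$ proves the proposition. ∎

## C Analysis of the First Epoch

**Proof of Lemma 5.4.** By (E3) and (B.1), the filter in the first run has the form
$$w=w^{(0)}+A\mu+\sum_{\xi\in S}A_\xi\,\xi,\qquad|A|\le n\eta_1,\qquad\eta_1/4\le|A_\xi|\le\eta_1.$$
The same holds for $\tilde w$. Together these expressions use at most $2n+2$ vectors of $\mathcal V$. By (E1), the Gram matrix of those vectors has all eigenvalues in $[1/2,2]$. Since $\sigma_0^2d=\kappa n\eta_1^2$ and $\|\mu\|^2=2\lambda/n$,
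$$c\eta_1^2n(\kappa+\alpha)\le\|w\|^2\le C\eta_1^2n(1+\kappa).$$

For any real $x$, the coefficients of $w-x\tilde w$ on $S\setminus\widetilde S$ are those of $w$. Hence
$$\|w\|^2\sin^2\theta=\min_x\|w-x\tilde w\|^2\ge\eta_1^2|S\setminus\widetilde S|/32.$$
This inequality and its counterpart with the runs exchanged prove the lower bound.

Each filter is within $C\eta_1\sqrt{n-t_0}$ of their common value at time $t_0$. Using $\theta\le\pi\min\{1,\|w-\tilde w\|/\|w\|\}$, we get
$$\theta^2\le C\min\Big\{1,\frac{1-\alpha}{\kappa+\alpha}\Big\}\le\frac{2C(1-\alpha)}{1+\kappa}.\qquad∎$$

**Proof of Proposition 5.5.** For a fixed filter $(j,r)$, let $X_i=\mathbf1\{\pi_{j,r,i}\ne\tilde\pi_{j,r,i}\}$. Let $\theta_i$ be the angle between its two copies just before their respective first visits to $i$. Given the orders, the initialization and all other examples, $X_i$ has mean $D(\theta_i)$.

The variable $X_i$ is also independent of the uniform label $y_i$. So $\mathbb E\bar\Delta$ is the average of $n^{-1}\sum_i\mathbb ED(\theta_i)$ over the $2m$ filters, and it suffices to treat one filter. We never condition on $\mathcal E$. We use it only to bound $\theta_i$ inside expectations.

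Examples visited before the fork have $X_i=0$, so we may assume $k:=n-t_0>0$. When $\Lambda\to\infty$, put $N_*=\lceil n/\sqrt\Lambda\rceil=o(n)$. On $\mathcal E$, Lemmas 5.3 and 5.4 give
$$|S\triangle\widetilde S|\ge N_*\quad\Longrightarrow\quad1-D(\theta)\le e^{-c\sqrt\Lambda}.\tag{C.1}$$

*Reshuffled fork.* The upper bound on $\mathbb E\bar\Delta$ follows from the upper bounds in Lemmas 5.3 and 5.4.

Each remaining example has independent uniform positions $T_i,\widetilde T_i$ among $k$ possibilities. Just before its first visits, $|S\triangle\widetilde S|\ge|T_i-\widetilde T_i|$. For any $N$, the expected number of remaining examples with $|T_i-\widetilde T_i|<N$ is at most $2N+1$.

Taking $N=k/4$ and using the lower bounds in the two lemmas gives
$$\sum_i\mathbb EX_i\ge c\big(k/2-1-n\mathbb P(\mathcal E^c)\big)\min\{1,\sqrt{(1-\alpha)\Lambda}\}.$$
This is the claimed lower bound. If $\Lambda\to\infty$, take $N=N_*$ instead. By (C.1), the expected number of agreements after the fork is at most
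$$2N_*+1+ne^{-c\sqrt\Lambda}+n\mathbb P(\mathcal E^c)=o(n).$$

*Swap fork.* Let $I=\{t_0+2,\dots,n\}\setminus\{t_1\}$. At each $t\in I$ the runs visit the same example, so we index $X$ and $\theta$ by $t$. Put $N_t=\sum_{t'\in I,\,t'<t}X_{t'}$. This count does not depend on example $i_t$. Thus, for any nonnegative function $F$,
$$\mathbb E[X_tF(N_t)]=\mathbb E[D(\theta_t)F(N_t)].\tag{C.2}$$

Before step $t$ we have $|S\triangle\widetilde S|\ge N_t$. If $t<t_1$, we also have $|S\triangle\widetilde S|\ge1$, because each swapped example has been seen by only one run. So on $\mathcal E$, whenever $t<t_1$ or $N_t\ge1$,
$$D(\theta_t)\ge\psi(N_t),\qquad\psi(N):=c\min\Big\{1,\sqrt{\max\{N,1\}\Lambda/n}\Big\}.$$

Let $\mathcal F=\{N_{t_1}\ge1\}$. At most one disagreement occurs at each value of the count. By (C.2),
$$1\ge\mathbb E\sum_{t\in I,\ t<t_1}X_t\mathbf1\{N_t=0\}\ge\sqrt n\,\psi(0)\,\mathbb P(\mathcal E\setminus\mathcal F).$$
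Since $\sqrt n\,\psi(0)\to\infty$, we have $\mathbb P(\mathcal E\cap\mathcal F)\to1$. Next use (C.2) with $F(N)=\mathbf1\{N<N_*\}/\psi(N)$:
$$\mathbb E\big[\mathbf1_{\mathcal E\cap\mathcal F}\,\#\{t\in I:N_t<N_*\}\big]\le\sum_{N=0}^{N_*-1}\frac1{\psi(N)}\le C\Big(N_*+\sqrt{N_*n/\Lambda}\Big)=o(n).$$
At all other times in $I$, (C.1) applies. Hence $\sum_{t\in I}\mathbb E[1-D(\theta_t)]=o(n)$. Since $|I|=k-2$, the claim follows. ∎

## D Barrier Analysis

**Proof of Theorems 4.2 and 4.3.** Under the stopping rule, $\rho_-(\tau_E)$ stays bounded. Proposition 5.2 therefore gives, uniformly in $i$ and $s$,
$$y_if(W(s),x_i)=z_{v_i}-\min\{s,1-s\}\rho_{v_i}\Delta_i+o(1).\tag{D.1}$$

*Part 1.* The endpoint margins are given by (D.1) with $s\in\{0,1\}$.

For the test error, fix training data and an initialization in $\mathcal E$. With probability $1-o(1)$, all noise patches of a fresh example have inner products at most $\omega$ in absolute value with every vector of $\mathcal V$. Their preactivations are then at most $R(En)=o(1)$ in each run, and hence along the segment. By Step 4 of Appendix B, $\hat yf(W(s),x)=\gamma+o(1)>0$ for all $s$. The test error is thus $p+o(1)$.

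*Part 2.* Define $B_v(x)=\ell(z_v-\rho_vx/2)-\ell(z_v)$. Since $\ell$ is nonincreasing and $1$-Lipschitz, (D.1) gives
$$\mathcal B_\ell=\frac1n\sum_iB_{v_i}(\Delta_i)+o(1).\tag{D.2}$$
Each $B_v$ is Lipschitz and nondecreasing, vanishes at zero, and is positive on $(0,1]$. For the smoothed hinge loss, positivity uses $z_v\le1$.

The average in (D.2) is therefore at most a constant times $\bar\Delta$. Conversely, if $\bar\Delta\ge x>0$, at least $xn/2$ examples have $\Delta_i\ge x/2$, so the average is at least $(x/2)\min_vB_v(x/2)$. It follows that $\mathcal B_\ell=o(1)$ exactly when $\bar\Delta=o(1)$. As $\bar\Delta\in[0,1]$, this is equivalent to $\mathbb E\bar\Delta\to0$. By Proposition 5.5, that happens exactly when $\min\{1-\alpha,\Lambda\}\to0$.

If $z_->0$, then (D.1) shows that an example can be misclassified on the segment only if $\Delta_i$ exceeds a positive constant. When $\bar\Delta=o(1)$, such examples form an $o(1)$ fraction.

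*Part 3.* Let $U$ be the set of examples first visited after the fork. Then $|U|=(1-\alpha)n$, and $\Delta_i=0$ outside $U$. For either kind of fork, Proposition 5.5 gives
$$\frac1n\sum_{i\in U}(1-\Delta_i)=o(1).$$
The set $U$ is independent of the data, so it contains $((1-\alpha)p_v+o(1))n$ examples with $v_i=v$. Substituting into (D.2) gives the loss barrier.

Finally, suppose $\gamma<\rho_-<2\gamma$. By (D.1), clean examples have margin at least $\gamma-o(1)$ on the whole segment. Flipped examples outside $U$ have margin $\rho_--\gamma+o(1)$ there, as do all flipped examples at the endpoints. Both limits are positive. So the endpoints interpolate, and only flipped examples in $U$ can be misclassified.

At $s=1/2$, all but $o(n)$ of the flipped examples in $U$ have margin $\rho_-/2-\gamma+o(1)<0$. Hence $\mathcal B_{01}=(1-\alpha)p+o(1)$. ∎
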